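# The Cost of Combining Block-Hit and Block-Miss Competitiveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kahlen and Reineke showed that FIFO is block-hit- but not block-miss-competitive relative to LRU, and that the opposite holds for NMRU once the LRU cache has three ways. We show that, at equal associativity, no policy smaller than LRU closes either gap. We consider deterministic $k$-way policies that observe hits and misses but not addresses. To have both properties relative to LRU($k$), with any ratios, such a policy needs $k!$ states, exactly as many as LRU. It also needs $k!$ states to exceed FIFO's block-hit ratio of $1/2$ by any amount. Relative to LRU($l$) with $l\le k$, either goal costs $(1+o(1))\log_2\frac{k}{k-l+2}$ bits per line as this fraction grows. For $k-l\le k^{1-\varepsilon}$, the asymptotic lower bound for combining both properties extends to policies that read addresses.

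**Index Terms:** cache analysis, WCET analysis, block competitiveness, lower bounds, FIFO, NMRU

## I. Introduction

Bounding the worst-case execution time (WCET) of a program requires guarantees about its cache behavior. Precise analyses exist for *least-recently-used* (LRU) replacement. However, LRU maintains one of $k!$ orderings in each $k$-way cache set, so hardware often uses smaller policies. *First-in, first-out* (FIFO) has $k$ states, and *not most-recently-used* (NMRU) has fewer than $2^k$.

Building on [2], [3], [4], Kahlen and Reineke [1] introduced two ways to transfer guarantees about a single memory block from LRU to another policy:

- *Block-miss competitiveness* bounds the block's misses by a multiple of its misses under LRU.
- *Block-hit competitiveness* guarantees the block a positive fraction of its hits under LRU.

For $k\ge l\ge3$, their results relative to LRU($l$) are complementary [1, Table I]:

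1. FIFO($k$) is block-hit-competitive with ratio $1-1/\lceil k/(l-1)\rceil$, which is $1/2$ for $l=k$. It is not block-miss-competitive.
2. NMRU($k$) is block-miss-competitive with ratio $l$. It is not block-hit-competitive.

One might expect a hybrid of the two policies to offer both guarantees with a few bits per line, or a few extra bits to improve on FIFO's ratio. In this paper, we show that for $l=k$ either goal requires as many states as LRU itself. Unless stated otherwise, policies are deterministic and do not read addresses.

| Start of the run | Lines evicted by further misses |
|---|---|
| $b$ | 2, 3, 4, **1**, 2, 3, 4, **1**, … |
| $b$, miss (evicts 2), $b$ | 3, 4, 2, **1**, 3, 4, 2, **1**, … |
| $b$, miss (evicts 2), miss (evicts 3), $b$ | 4, 2, 3, **1**, 4, 2, 3, **1**, … |

*Fig. 1. Three runs for $k=l=4$. Block $b$ is protected in line 1. Lines 2, 3, 4 were filled in this order and have not been hit since.*

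Fig. 1 illustrates the reason. Block-hit competitiveness forces newly loaded blocks to be replaced round-robin. Block-miss competitiveness forces the policy to eventually protect a frequently used block $b$ by keeping its line out of this rotation. Once the accesses to $b$ stop, its line must rejoin the rotation at a position determined by the last access to $b$. By releasing protected blocks one at a time, an access sequence can produce every ordering of the lines.

To summarize, our contributions are as follows:

- Combining both guarantees relative to LRU($k$) takes exactly $k!$ states (Theorem 1). Block-hit competitiveness alone takes $k$ states, and block-miss competitiveness alone takes $2^{\Theta(k)}$ (Lemma 2, Theorem 2).
- Any block-hit ratio in $(1/2,1]$ relative to LRU($k$) also takes exactly $k!$ states (Theorem 3).
- For $l\le k$, we give lower and upper bounds on the number of bits for both goals. They agree to first order when $k-l=o(k)$ (Corollary 1).

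## II. Preliminaries: Caches

We consider one cache set with lines $1,\dots,k$ and an infinite set of memory blocks. We use the policy model of Vila et al. [5].

A *policy* $P$ is a deterministic finite automaton with inputs "hit to line $i$", for $1\le i\le k$, and "miss". Each of its *control states* designates a *victim* line. A *cache state* consists of a control state and $k$ distinct blocks, one per line. An access to a cached block is a hit and changes only the control state. Any other access is a miss, which puts the requested block into the victim line and updates the control state.

Our lower bounds use only full caches, so the treatment of empty lines does not affect them. In our upper bound, an empty line is treated as holding a block that is never accessed.

We write $N(P)$ for the number of control states and $\beta(P)=(\log N(P))/k$ for the number of *bits per line*. Logarithms are to base 2.

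In Theorem 4 we also consider *address-aware* policies. Their transitions and victims may additionally depend on the requested block and on the contents of all lines. This information is not counted in $N(P)$.

## III. Block Competitiveness

### A. Notation

Throughout, $2\le l\le k$ and $d=k-l$. Let $h_{P,b}(p,\sigma)$ and $m_{P,b}(p,\sigma)$ count the hits and misses to block $b$ when $P$ processes the sequence $\sigma$ from cache state $p$. Let $h_{l,b}(\sigma)$ and $m_{l,b}(\sigma)$ be the corresponding counts for an initially empty LRU($l$) cache. An access hits in LRU($l$) exactly if its block has been accessed before and fewer than $l$ distinct other blocks have been accessed since.

**Definition 1** (Block Competitiveness [1]). Relative to LRU($l$), policy $P$ is *$(r,c)$-block-miss-competitive* if
$$m_{P,b}(p,\sigma)\le r\cdot m_{l,b}(\sigma)+c$$
for all $p,\sigma,b$. It is *$(r,c)$-block-hit-competitive* if
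$$h_{P,b}(p,\sigma)\ge r\cdot h_{l,b}(\sigma)-c$$
for all $p,\sigma,b$.

If we omit $(r,c)$, we mean that some $r>0$ and some $c$ exist. They may depend arbitrarily on $P$, $k$, and $l$.

An access *touches* the line that it hits or fills. For a line that has been touched during a run, its *age* is the number of distinct other lines touched since its last touch. The line is *fresh* if its last touch was a miss.

A run is *closed* if it uses only a fixed set $X$ of $k+1$ blocks that includes the $k$ initially cached ones. Exactly one block of $X$ is then absent at any time, so "a miss" specifies an access uniquely.

### B. General Properties of Block-Hit Competitiveness

The constant $c$ allows a policy to lose a bounded number of hits. We first pass to states in which any such loss can be repeated.

**Lemma 1** (Removing the Additive Constant). *Let $P$ be $(r,c)$-block-hit-competitive relative to LRU($l$), with $r>0$. There are a cache state $p_0$ and a set of lines $Z$ with the following properties, where a run is called* admissible *if it starts in $p_0$ and has no hit to a line in $Z$.*

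*a) No admissible run evicts a line in $Z$.*

*b) If a contiguous segment $\sigma$ of an admissible run begins with a miss to $b$, then $P$ has at least $r\cdot h_{l,b}(\sigma)$ hits to $b$ in this segment.*

*Proof.* An input word *avoids* $Z$ if it has no hit to a line in $Z$. For a control state $s$, call $(s,Z)$ *frozen* if no word that avoids $Z$ evicts a line in $Z$ when run from $s$. Every pair $(s,\emptyset)$ is frozen. Choose a frozen pair $(s,Z)$ that maximizes $|Z|$.

In the graph of transitions that avoid $Z$, let $R$ be a terminal strongly connected component reachable from $s$. Let $p_0$ be any cache state whose control state is in $R$. The pair $(t,Z)$ is frozen for every $t\in R$, which gives a).

For $t\in R$ and $i\notin Z$, the pair $(t,Z\cup\{i\})$ is not frozen, by maximality. Hence, from $t$, some word that avoids $Z\cup\{i\}$ evicts line $i$.

Now let $\sigma$ start in cache state $p$, with control state $t\in R$. Block $b$ is not cached in $p$. If it is cached after $\sigma$, its line is outside $Z$, so we can extend $\sigma$ to evict $b$ without hitting it. We then return to control state $t$ by a word that avoids $Z$. All added misses use blocks other than $b$. Call the extended sequence $\tau$ and its final cache state $p'$.

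The states $p$ and $p'$ have the same control state, and neither contains $b$. So some permutation $\theta$ of the blocks fixes $b$ and maps $p$ to $p'$. Suppose $P$ has $h$ hits to $b$ in $\sigma$. Then it has $nh$ hits to $b$ on $\tau\,\theta(\tau)\cdots\theta^{n-1}(\tau)$, whereas LRU($l$) has at least $n\cdot h_{l,b}(\sigma)$. Thus $nh\ge rn\cdot h_{l,b}(\sigma)-c$ for all $n$, which gives b). ∎

**Lemma 2** (Age of Victims). *In the setting of Lemma 1, consider a miss in a closed admissible run. Its victim has age at least $l-1$ in each of the following cases:*

*a) The victim is fresh.*

*b) We have $r>1/2$, and the victim's block was loaded during the run and has been accessed exactly once since, with fewer than $l$ distinct blocks between the load and that access.*

*In particular, any $l$ consecutive misses in such a run, with no hits between them, have distinct victims. Hence $N(P)\ge l$ and $|Z|\le d$.*

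*Proof.* Suppose the miss evicts $b$ from a line of age $a\le l-2$. The other blocks of $X$ are the requested block and the contents of the other lines. A cached block was last accessed when its line was last touched. So, counting this miss, exactly $a+1<l$ distinct blocks have been accessed since the last access to $b$.

Append an access to $b$. It misses in $P$ and hits in LRU($l$). Consider the segment from the previous load of $b$ through this access. In case a), it has no hit to $b$ in $P$ and one in LRU($l$). In case b), it has one in $P$ and two in LRU($l$). Both contradict Lemma 1.

A line filled by one of $l$ consecutive misses has age at most $l-2$ at each later one of them. So by a) their victims are distinct. They are therefore designated by $l$ distinct control states, and they all lie outside $Z$. ∎

For $l=k$, we have $Z=\emptyset$. In every closed run from $p_0$, a fresh line can then be evicted only if it is the least recently touched of all lines.

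### C. General Properties of Block-Miss Competitiveness

In this subsection $l=k$. Consider closed runs over $X=\{b_1,\dots,b_{k+1}\}$ that begin by accessing every block of $X$. After this prefix, call the least recently accessed block of $X$ the *bottom* block. An access misses in LRU($k$) exactly if it requests the bottom block, and only such an access changes the bottom block.

Let $W_j=\{b_1,\dots,b_j\}$. A continuation of a run *keeps* $W_j$ if the bottom block is outside $W_j$ at its start and after each of its accesses. Keeping $W_j$ implies keeping $W_i$ for all $i<j$.

**Lemma 3** (Nested Protection). *Let $P$ be block-miss-competitive relative to LRU($k$). From any cache state there is a closed run $\rho$, ending with bottom block $b_{k+1}$, such that for every $j\le k$ all blocks of $W_j$ are cached throughout every continuation of $\rho$ that keeps $W_j$.*

*Proof.* We construct runs $\rho_0,\dots,\rho_k$, each extending the previous one, such that the bottom block after $\rho_j$ is outside $W_j$. Let $\rho_0$ access each block of $X$ once.

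Given $\rho_{j-1}$, first append $b_1,\dots,b_j$. This keeps $W_{j-1}$ and leaves the bottom block outside $W_j$. In any further continuation that keeps $W_j$, all accesses to $W_j$ hit in LRU($k$). By block-miss competitiveness, the number of misses of $P$ to $W_j$ is therefore bounded over all such continuations. Append one that attains the maximum, and call the result $\rho_j$.

No continuation of $\rho_j$ that keeps $W_j$ has a miss to $W_j$. If a block of $W_j$ were absent at some point of such a continuation, accessing it would cause such a miss while still keeping $W_j$. So $W_j$ stays cached.

The extension from $\rho_j$ to $\rho_k$ keeps $W_j$. Hence $\rho=\rho_k$ has the required property for every $j$. ∎

After $\rho$, all of $W_k$ is cached. We number the lines so that $b_i$ is in line $i$.

For $j<k$, a *$j$-step* consists of accesses to $W_j$, including each of its blocks at least once, followed by one miss. After a $j$-step, $W_j$ lies among the $j+1\le k$ most recently accessed blocks. Thus:

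> (∗) If a continuation of $\rho$ keeps $W_j$, it still does so after appending a $j$-step, and the victim of this step is one of the lines $j+1,\dots,k$.

## IV. Bounds for Equal Associativity

We begin with our main result.

**Theorem 1** (Block-Hit and Block-Miss Competitiveness: $P$ vs LRU($k$)). *If a $k$-way policy $P$ is both block-hit- and block-miss-competitive relative to LRU($k$), then $N(P)\ge k!$.*

*Proof.* Take $p_0$ from Lemma 1, and take the run $\rho$ of Lemma 3 starting in $p_0$. We prove the following claim for $j=k,k-1,\dots,0$.

*Claim.* For every ordering $\pi$ of the lines $j+1,\dots,k$, some continuation of $\rho$ keeps $W_j$ and ends with these lines all fresh and last touched in the order $\pi$, oldest first.

For $j=k$, the empty continuation suffices. Assume the claim for some $j\ge1$.

First note that the orderings attainable for $j-1$ are closed under rotation. Indeed, append a $(j-1)$-step to a continuation that attains one of them. By (∗), its victim is among the fresh lines $j,\dots,k$. By Lemma 2, it is the oldest of them, which thereby becomes the youngest.

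It therefore suffices to attain the orderings $(\pi,j)$, where $\pi$ orders the lines $j+1,\dots,k$. Start with a continuation that keeps $W_j$ and attains $\pi$, and extend it in three stages.

1. **Access $b_1,\dots,b_j$.** These accesses are hits, and they keep $W_j$.

2. **Perform $k-j$ many $(j-1)$-steps.** We show by induction on $t$ that the $t$-th step still keeps $W_j$ and evicts the $t$-th line of $\pi$.

   Before the step, this line has not been touched since before stage 1. Its block was therefore accessed less recently than every block of $W_j$. The step accesses only $W_{j-1}$ and the absent block, so this remains true throughout the step. Hence $W_j$ is kept.

   By Lemma 3, the victim is among the lines $j+1,\dots,k$. These are all fresh, so by Lemma 2 the victim is the oldest of them. This is the $t$-th line of $\pi$.

3. **Perform one more $(j-1)$-step.** By (∗), it keeps $W_{j-1}$, and its victim is among the lines $j,\dots,k$. The lines $j+1,\dots,k$ are fresh and have all been touched after line $j$, so Lemma 2 excludes them. The victim is line $j$.

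The lines $j,\dots,k$ are now fresh and in the order $(\pi,j)$. This proves the claim.

For $j=0$, we obtain for each ordering $\pi$ of all $k$ lines a run after which the lines are fresh and in the order $\pi$. By Lemma 2, the next $k$ misses evict the lines in exactly this order. The victims of a sequence of misses are determined by the control state in which it starts. So the $k!$ runs end in distinct control states. ∎

LRU($k$) has $k!$ states and both properties, so the bound is exact. It does not depend on the competitive ratios: a block-hit ratio of $2^{-k}$ together with a block-miss ratio of $2^k$ costs as many states as ratio 1 for both.

Each property alone is much cheaper. By Lemma 2, FIFO's $k$ states are the minimum for block-hit competitiveness. Next we show that NMRU's $k$ bits are within a constant factor of the minimum for block-miss competitiveness.

**Theorem 2** (Block-Miss Competitiveness: $P$ vs LRU($k$)). *If a $k$-way policy $P$ is block-miss-competitive relative to LRU($k$), then $N(P)\ge 2^{(k-1)/5}$.*

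*Proof.* Let $n=k-1$, and suppose $N(P)<2^{n/5}$. Take $\rho$ from Lemma 3. We consider words of hits to the lines in $L=\{1,\dots,n\}$. For $A\subseteq L$, let $w_A$ hit the lines of $A$ in increasing order.

Line $i\in L$ is *skippable from $s$ to $t$* if two such words lead from control state $s$ to control state $t$, one hitting all of $L$ and the other omitting $i$. Suppose $w_A$ and $w_{A'}$ lead from $s$ to the same state. Appending $w_{L\setminus A}$ to both shows that every $i\in A\setminus A'$ is skippable from $s$, with a target that depends only on $s$ and $A$. This has two consequences for every $s$.

a) *Fewer than $n/5$ lines of $L$ are not skippable from $s$ to any state.* Indeed, distinct subsets of these lines lead to distinct states.

b) *There is a state $t$ such that more than $n/5$ lines are skippable from $s$ to $t$.* Some family $\mathcal F$ of more than $2^{4n/5}$ subsets of $L$ leads from $s$ to a single state. Let $I=\bigcap\mathcal F$. The set $L$ has at most $2^{H(1/5)n}<2^{4n/5}$ subsets of size at most $n/5$, where $H$ is the binary entropy. So $|A\setminus I|>n/5$ for some $A\in\mathcal F$. All lines of $A\setminus I$ are skippable to the same target.

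Let $s$ be the control state after $\rho$, and choose $t$ by b). By a), some line $i$ is skippable both from $s$ to $t$ and from the miss successor of $t$ to some state. Hence there is an input word consisting of hits to $L\setminus\{i\}$ and two misses, ending with the second miss, in which the misses occur in the same control states as in two suitable $n$-steps. By (∗), both misses evict line $k$.

The final control state is also the one reached by these two $n$-steps. We can therefore repeat the construction indefinitely, possibly with a different $i$ each time.

In each repetition, the first miss evicts $b_k$ and the second reloads it. Between two consecutive reloads, some block $b_i$ is not accessed, so at most $k-1$ distinct other blocks are. Thus $b_k$ misses arbitrarily often in $P$ but only a bounded number of times in LRU($k$), a contradiction. ∎

## V. Bounds for Arbitrary Associativities

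FIFO($k$) attains a block-hit ratio of at least $1/2$ with $k$ states. Any larger ratio is expensive when $l$ is close to $k$.

**Theorem 3** (Block-Hit Ratios Above $1/2$: $P$ vs LRU($l$)). *If a $k$-way policy $P$ is $(r,c)$-block-hit-competitive relative to LRU($l$) with $r>1/2$, then*
$$N(P)\ge\frac{l!}{(d+1)^l}.$$
*In particular, $N(P)\ge k!$ for $l=k$.*

*Proof.* We construct closed admissible runs. Begin with $l$ misses. By Lemma 2, they fill a set $A$ of $l$ lines outside $Z$. For an ordering $\pi$ of $A$, hit these lines once each in the order $\pi$, and let $s_\pi$ be the resulting control state. Then perform $l$ more misses. Their victims $v_1,\dots,v_l$ are distinct and are determined by $s_\pi$.

Suppose $v_t$ is the $j$-th line of $\pi$. When it is evicted, its age is at most $(l-j)+(t-1)$. Its block has been hit once, and only the other blocks in $A$ were accessed between its load and that hit. By Lemma 2b), its age is at least $l-1$. Hence $j\le t$.

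We now count the orderings compatible with a given sequence of victims. At most $d$ of the victims are outside $A$. So the $i$-th victim that belongs to $A$ is evicted at a time $t\le i+d$, and its position in $\pi$ is at most $i+d$. The previous $i-1$ victims from $A$ occupy $i-1$ of these positions, which leaves at most $d+1$ choices. At most $d$ lines of $A$ are not victims, and each of them has at most $d$ remaining positions.

Thus at most $(d+1)^l$ of the $l!$ orderings share a control state $s_\pi$. ∎

For $l<k$, the proof of Theorem 1 no longer applies, because a policy can use its spare lines to reorder the rotation. We show instead that the policy has to remember approximately when each protected block was last accessed.

**Theorem 4** (Block-Hit and Block-Miss Competitiveness: $P$ vs LRU($l$)). *Let $g=d+2$, and let $T\ge1$ be an integer with $u=l-Tg\ge1$. If a $k$-way policy $P$ is both block-hit- and block-miss-competitive relative to LRU($l$), then*
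$$N(P)\ge T^u/4^l.$$
*If $P$ is allowed to be address-aware, then $N(P)\ge T^u/\big(4^l\,(k-u+1)!\big)$.*

*Proof.* We use closed runs. Partition $X$ into a set $W$ of $u$ blocks and a set $Y$ of $k-u+1=(T+1)g-1$ blocks. We describe runs by words over $W\cup\{\star\}$, where $\star$ accesses the absent block. No such word causes a hit to $Y$ in $P$.

If $P$ is not address-aware, the effect of a word commutes with permutations of $Y$. In that case we identify cache states that differ only by such a permutation.

*Protecting $W$.* Fix a word $\omega$ that lists $W$. Call a word *tame* if it begins and ends with $\omega$ and has at most $Tg$ stars between any two consecutive occurrences of the same $w\in W$. Concatenations of tame words are tame.

In a tame run, at most $(u-1)+Tg=l-1$ distinct blocks separate two consecutive accesses to $w\in W$. So $w$ misses only once in LRU($l$).

Form the finite graph of cache states with contents in $X$, with an edge for each tame word. Let $p$ be a state in a terminal strongly connected component. Every tame word can then be extended to a tame word that leads from $p$ back to $p$. This cycle can be repeated, so by block-miss competitiveness it has no miss to $W$. Since tame words end with $\omega$, it follows that in tame runs from $p$ the blocks of $W$ never leave their lines and all stars access $Y$.

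*Encoding access times.* For a map $\chi:W\to\{1,\dots,T\}$, let $R_\chi$ consist of $T$ *slots*. Slot $t$ lists the blocks of $\chi^{-1}(t)$ and then has $g$ stars. The word $\omega R_\chi R_\chi\omega$ is tame. Let $q_\chi$ be the cache state reached from $p$ by $\omega R_\chi$.

Suppose $q_\chi=q_\psi$. Choose $\alpha$ such that $\omega R_\chi R_\chi\omega\alpha$ is tame and leads from $p$ to $p$. Then
$$\gamma=\omega R_\psi R_\chi\omega\alpha$$
also leads from $p$ to $p$. All stars of $\gamma$ access $Y$, because the parts before and after $q_\psi$ both occur in tame runs from $p$.

The run of $\gamma$ contains no LRU($l$) hit to $Y$. Otherwise, repeating $\gamma$ would give some block of $Y$ arbitrarily many hits in LRU($l$) and none in $P$.

For $1\le t<T$, consider the window of $\gamma$ from the first star of slot $t$ in $R_\psi$ to the last star of slot $t$ in $R_\chi$. It has $(T+1)g>|Y|$ stars, so it accesses some block of $Y$ twice. The second access misses in LRU($l$), so the window contains at least $l+1$ distinct blocks. It therefore omits at most $d$ blocks of $X$.

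The window omits every $w\in W$ with $\psi(w)\le t<\chi(w)$. Summing over $t$ gives
$$\sum_{w\in W}\max\{\chi(w)-\psi(w),0\}\le d(T-1).$$
By symmetry, the same bound holds with $\chi$ and $\psi$ exchanged.

*Counting.* The number of vectors of $u$ nonnegative integers with sum at most $d(T-1)$ is
$$\binom{u+d(T-1)}{u}\le2^{u+d(T-1)}\le2^l.$$
Given $\chi$, the positive and negative parts of $\chi-\psi$ determine $\psi$. So at most $4^l$ maps share a state, and there are at least $T^u/4^l$ distinct states $q_\chi$.

All of these states hold $W$ in the same lines. If $P$ is not address-aware, they therefore have distinct control states. If it is, at most $|Y|!=(k-u+1)!$ of them share a control state. ∎

A coarse version of LRU comes close to both lower bounds. Grouping lines of similar age is a known technique, used for example in bucketed LRU [8].

**Theorem 5** (Upper Bound: Coarse LRU vs LRU($l$)). *There is a $k$-way policy with at most $\left(\frac{2k}{d+2}+1\right)^k$ states that is $(1,0)$-block-hit- and $(1,0)$-block-miss-competitive relative to LRU($l$).*

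*Proof.* A control state is a partition of the lines into nonempty classes, ordered from oldest to youngest. Each class has at most $d+1$ lines, and any two adjacent classes together have at least $d+2$. There are thus at most $2k/(d+2)+1$ classes, which gives the bound on the number of states.

The victim is the lowest-numbered line of the oldest class. A touched line leaves its class and forms a new youngest class. We then delete any empty class and, as long as possible, merge the oldest pair of adjacent classes that together have at most $d+1$ lines.

From an access to $b$ until its eviction, every line in a class strictly younger than that of $b$ has been touched since that access. When $b$ is evicted, there are at least $k-(d+1)=l-1$ such lines. Their contents and the requested block are $l$ distinct blocks accessed since the last access to $b$. So the next access to $b$ also misses in LRU($l$). Hence every hit in LRU($l$) is a hit under this policy. ∎

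**Corollary 1** (Bits per Line). *Let $\lambda=\log\frac{k}{k-l+2}\ge1$. Relative to LRU($l$):*

*a) A block-hit ratio above $1/2$ requires $\beta(P)\ge\lambda-3$.*

*b) Block-hit and block-miss competitiveness together require $\beta(P)\ge\lambda-\log\lambda-4$. For address-aware policies, they require $\beta(P)\ge\lambda-\log\lambda-4-\frac{2\log k}{\lambda}$.*

*c) Some policy with $\beta(P)\le\lambda+2$ has both properties with ratio 1.*

*Proof.* Let $x=k/g=2^\lambda$.

a) We may assume $\lambda>3$. We have $l\ge k(1-1/x)$ and $l/(d+1)\ge x-1\ge x/2$. Theorem 3 and $l!\ge(l/e)^l$ give
$$\beta(P)\ge(1-1/x)(\lambda-1-\log e)\ge\lambda-1-\log e-\lambda/x\ge\lambda-3.$$

b) The bounds are negative for $1\le\lambda\le6$, so assume $\lambda>6$. Choose $T=\lceil x/\lambda\rceil$. Then
$$k-u+1\le(T+1)g\le k(1/\lambda+2/x)\le2k/\lambda.$$
In particular $u\ge1$, and Theorem 4 gives
$$\beta(P)\ge(1-2/\lambda)(\lambda-\log\lambda)-2\ge\lambda-\log\lambda-4.$$
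For address-aware policies, use in addition $\log\big((k-u+1)!\big)\le(2k/\lambda)\log k$.

c) This follows from Theorem 5 and $2x+1\le4x$. ∎

If $k-l\le k^{1-\varepsilon}$ for a fixed $\varepsilon>0$, the additional term for address-aware policies stays bounded as $k$ grows. Table I summarizes the results.

*Table I. Minimum size of a deterministic $k$-way policy that does not read addresses. The upper bounds in the first two rows are from [1].*

| Guarantee relative to LRU($l$) | States for $l=k$ | Bits per line for $\lambda\ge1$ |
|---|---|---|
| block-hit, ratio in $(0,\frac12]$ | exactly $k$ (Lem. 2, FIFO) | at most $(\log k)/k$ |
| block-miss, some ratio | $2^{(k-1)/5}$ to $2^k$ (Th. 2, NMRU) | at most 1 |
| block-hit, ratio in $(\frac12,1]$ | exactly $k!$ (Th. 3, LRU) | $\lambda-3$ to $\lambda+2$ |
| both, some ratios | exactly $k!$ (Th. 1, LRU) | $\lambda-\log\lambda-4$ to $\lambda+2$ |

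## VI. Consequences for WCET Analysis

The analysis of [1] adds a block-hit and a block-miss constraint for each block and each LRU associativity $l\le k$. Persistence information is strongest for $l=k$. By Theorem 1, at least one of the two constraints is unavailable there for every policy in our model with fewer than $k!$ states. By Theorem 3, such a policy also cannot guarantee every block more than half of its LRU($k$) hits.

This applies at practical associativities. We have $2^k<k!$ for $k\ge4$, which covers tree-based pseudo-LRU and all policies with one bit per line. We have $4^k<k!$ for $k\ge9$, which covers all deterministic policies whose state consists of two bits per line, such as two-bit static RRIP [7]. For $k=16$, a block-hit guarantee takes 4 bits and a block-miss guarantee at most 16, but the two together take 45.

The obstacle is specific to guarantees for individual blocks. For the total numbers of hits and misses, FIFO is competitive in both senses [1].

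## VII. Related Work

Reineke and Grund [2] introduced relative competitiveness and computed it for given pairs of policies. Guan et al. [3], [4] bounded the misses of LRU-persistent blocks under NMRU and FIFO. The closest work is that of Kahlen and Reineke [1], who defined block competitiveness and proved the positive and negative results quoted in Section I. Reineke et al. [6] compared the predictability of common policies using different metrics. These works do not relate a policy's guarantees to its number of states.

The automaton model is that of Vila et al. [5], who use it to learn policies from hardware. It is folklore that implementing LRU exactly takes $k!$ states. Theorems 1 and 3 reach the same bound from much weaker requirements, which allow a policy to deviate from LRU infinitely often.

Theorems 2 and 4 use the standard technique of exchanging two prefixes that lead to the same state. The subset argument in Theorem 2 resembles lower bounds for finding an item that is missing from a stream [9]. There, a deterministic algorithm must always answer correctly. A block-competitive policy may evict recently used blocks, so our proofs must first reach states in which particular evictions are ruled out.

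## VIII. Conclusions

For deterministic policies that do not read addresses, the complementary results of [1] cannot be combined at equal associativity with fewer states than LRU has. The same is true of any improvement on FIFO's block-hit ratio of $1/2$. Spare ways lower both costs, and we have determined the resulting number of bits to first order when $k-l=o(k)$.

Our bounds for $l<k$ are weak at small associativities. Also open are the $\log\lambda$ gap in Corollary 1, the constant in Theorem 2, and the cost of these guarantees for randomized policies.

## References

[1] S. Kahlen and J. Reineke, "A unified framework for quantitative cache analysis," arXiv:2503.16588, 2025.

[2] J. Reineke and D. Grund, "Relative competitive analysis of cache replacement policies," in *LCTES*, 2008.

[3] N. Guan, M. Lv, W. Yi, and G. Yu, "WCET analysis with MRU caches: Challenging LRU for predictability," in *RTAS*, 2012.

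[4] N. Guan, X. Yang, M. Lv, and W. Yi, "FIFO cache analysis for WCET estimation: A quantitative approach," in *DATE*, 2013.

[5] P. Vila, P. Ganty, M. Guarnieri, and B. Köpf, "CacheQuery: Learning replacement policies from hardware caches," in *PLDI*, 2020, arXiv:1912.09770.

[6] J. Reineke, D. Grund, C. Berg, and R. Wilhelm, "Timing predictability of cache replacement policies," *Real-Time Systems*, vol. 37, no. 2, 2007.

[7] A. Jaleel, K. B. Theobald, S. C. Steely Jr., and J. Emer, "High performance cache replacement using re-reference interval prediction (RRIP)," in *ISCA*, 2010.

[8] D. Sanchez and C. Kozyrakis, "The ZCache: Decoupling ways and associativity," in *MICRO*, 2010.

[9] M. Stoeckl, "Streaming algorithms for the missing item finding problem," in *SODA*, 2023, arXiv:2211.05170.
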